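# Predicting Collapse in Non-Contrastive Self-Supervised Learning Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Stop gradient and exponential moving average teachers are meant to keep self-supervised representations from collapsing. We determine how hard it is to know whether they can. For a linear encoder and a linear predictor trained with weight decay, it is PSPACE-complete to distinguish data on which training collapses from *every* initialization from data on which a given ball of initializations *never* collapses. This holds for well-conditioned Gaussian data, and under inverse-polynomial perturbations that make the same question easy for descent methods. Moreover, unless NP = coNP, the non-collapsed equilibria cannot be obtained by local minimization of any efficiently computable objective. Both results follow from a global simulation theorem: the data can force all non-collapsing trajectories to follow a prescribed quadratic differential equation. In contrast, when the two views are independent augmentations of one sample, we give the exact weight decay above which all trajectories collapse, and it can be tested in polynomial time.

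## 1 Introduction

*Non-contrastive self-supervised learning* trains an encoder so that the code of one view of a datum predicts the code of another. A constant encoder does this perfectly and is useless, a failure known as *collapse*. SimSiam (Chen and He, 2021), BYOL (Grill et al., 2020) and V-JEPA (Bardes et al., 2024) guard against it by computing the target with a teacher. The teacher is either a detached copy of the encoder (*stop gradient*, SG) or an *exponential moving average* (EMA) of it.

Ponce, Terver, Hebert and Arbel (2025) proved that the resulting update is in general not a gradient field. For linear networks they described its full-rank equilibria, assuming no symmetry between the two views. They left open whether training converges and what it computes.

**Problem statement.** Failing to be a gradient is a weak obstruction, since preconditioned descent also fails to be one. We ask three stronger questions about their linear model. (a) Can one tell from the data whether training is able to avoid collapse? (b) Is there a surrogate objective whose local minimization yields the non-collapsed equilibria? (c) What can the equilibria of arbitrary rank, and the non-collapsing trajectories, look like?

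**Main contributions.** All results hold for SG and for EMA at every fixed rate.

1. Deciding whether collapse can be avoided is PSPACE-complete (Theorem 3.1). Training can also look stationary for an exponentially long time and then collapse.
2. Even when a non-collapsing initialization is given, it is NP-hard to decide whether a non-collapsed equilibrium exists (Proposition 3.2). Hence there is no surrogate objective unless NP = coNP (Corollary 3.3).

We then study the dynamics themselves.

3. For conditionally independent, identically distributed views, we find the exact threshold for collapse from all initializations. The covariances need not commute (Proposition 4.1).
4. For general views, the nonzero equilibria modulo rotations can form any algebraic subset of a sphere. Deciding whether there is one is complete for the existential theory of the reals, $\exists\mathbb R$ (Proposition 4.2).
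5. Any quadratic differential equation can be imposed, with polynomial overhead, on all non-collapsing trajectories at once (Theorem 4.3).

Proofs are collected in Section 6.

### 1.1 Related work

Existing criteria for collapse are spectral. Tian et al. (2021) obtain a weight decay threshold for isotropic data and a symmetric predictor, and Ponce et al. (2025) obtain one for scalar inputs. Littwin et al. (2024) analyze diagonal covariances. De Melo Costa et al. (2026) give criteria that are local to the collapsed state. Lyapunov functions are known for variants with an optimal predictor: see Tang et al. (2023) for symmetric transitions, and Arbel et al. (2026) for a symmetrized loss with dynamics in function space. The latter also construct an explicit objective that recovers the same subspaces. Our results limit how far such criteria and objectives can extend.

Hardness results for *arbitrary* polynomial or robust dynamical systems are known (Ahmadi et al., 2012; Blanc and Bournez, 2023; Bournez, 2026). Online gradient descent can simulate space-bounded computation (Chatziafratis et al., 2019), and replicator dynamics can approximate arbitrary flows (Andrade et al., 2021). Here only two covariance matrices can be chosen, and every initialization has to be controlled.

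We borrow several ideas. Realizing vector fields near a degenerate equilibrium goes back at least to Poláčik (1991). The two-phase simulation of a map by a flow is due to Branicky (1995), with robust versions by Graça et al. (2008). Corollary 3.3 uses the argument of Johnson et al. (1988), and Proposition 4.2 is a universality statement in the spirit of Mnëv (1988).

## 2 Problem setting

Let $x,y\in\mathbb R^m$ be the two views, with $\Sigma=\mathbb E[xx^T]\succ0$ and $T=\mathbb E[yx^T]$. The encoder $A$ and the teacher $C$ are $n\times m$ matrices with $n>m$, and the predictor $B$ is $n\times n$. With squared loss and weight decay $\lambda>0$, the training dynamics of Ponce et al. (2025) are

$$
\dot A=B^T(CT-BA\Sigma)-\lambda A,\qquad \dot B=(CT-BA\Sigma)A^T-\lambda B,\qquad \dot C=\beta(A-C).\tag{1}
$$

For EMA, $\beta>0$ is a fixed rate, rational in the complexity statements, and the state is $Z=(A,B,C)$. For SG we set $C=A$, $Z=(A,B)$ and $1/\beta=0$. We write (1) as $\dot Z=\mathcal F(Z)$. It commutes with the *rotations* $(A,B,C)\mapsto(UA,UBU^T,UC)$, $U\in O(n)$. Norms are Euclidean or Frobenius unless marked otherwise.

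**Definition 2.1.** The data are *admissible* if $\lambda=1$, $\frac12I\preceq\Sigma\preceq2I$ and $\|T\|_{\rm op}\le5$. An *$\epsilon$-trajectory* is a locally Lipschitz curve on $[0,\infty)$ with $\|\dot Z-\mathcal F(Z)\|\le\epsilon$ almost everywhere. A constant one is an *$\epsilon$-equilibrium*. For admissible data, a curve *collapses* if it reaches $\|Z\|\le1/10$.

Admissible data come from ordinary distributions. Replacing $(\Sigma,T)$ by $(100\Sigma,10T)$ only divides $Z$ by 10. After this change, $\begin{pmatrix}\Sigma&T^T\\T&\Sigma\end{pmatrix}\succeq0$, so $x$ and $y$ can be consecutive frames of a stationary Gaussian Markov chain.

Throughout, $K\ge1$ denotes a quantity bounded by a polynomial in $m$, with coefficients depending only on $\beta$. It may change from line to line, and $O(\cdot)$ hides such factors. The next lemma builds on the balance identity of Tian et al. (2021).

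**Lemma 2.2.** *For $\epsilon\le1$, every $\epsilon$-trajectory is bounded, and $B^TB-AA^T\to0$ on exact trajectories. For admissible data, $\|Z(t)\|$ is bounded by a polynomial in $m$ and $\|Z(0)\|$, and*

$$\limsup_{t\to\infty}\|Z\|\le K,\qquad \limsup_{t\to\infty}\|B^TB-AA^T\|_*\le K\epsilon,$$

*where $\|\cdot\|_*$ is the nuclear norm. If $\lambda=1$ and $\|T\|_{\rm op}\le6$, an exact trajectory that reaches $\|Z\|\le1/10$ tends to $0$.*

From polynomially bounded initializations, $\epsilon$-trajectories therefore include the exact trajectories for all data within $\epsilon/K$ of the given data. They also include the interpolated iterates of the discrete algorithms with step size $h\le\epsilon/K$ and momentum $1-\beta h$.

## 3 An optimization perspective

An *instance* consists of rational admissible data, a rational state $Z_0$ with $\|Z_0\|\le m$, and an integer $1/\epsilon$ written in unary. We call $Z_0$ *safe* if no $\epsilon$-trajectory starting within $\epsilon$ of it collapses. We call the data *doomed* if every $\epsilon$-trajectory, from every initialization, collapses.

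### 3.1 The complexity of collapse

**Theorem 3.1.** *Given an instance in which either $Z_0$ is safe or the data are doomed, deciding which case holds is PSPACE-complete.*

Unless P = PSPACE, no polynomial-time test on $(\Sigma,T)$ can therefore tell whether collapse is avoidable. Unless NP = PSPACE, neither case always has a short certificate. The hard instances are not exceptional data, since each stays safe or doomed on a ball of inverse-polynomial radius in data space, after halving $\epsilon$.

The proof also gives an unconditional fact. For every $k$ there are doomed data of dimension polynomial in $k$, and a ball of initializations from which $A^TA$ stays within $1/k$ of its initial value for time at least $2^k$.

### 3.2 SG and EMA algorithms vs local search

**Proposition 3.2.** *Among instances with $Z_0$ safe, it is NP-hard to distinguish those with an exact non-collapsed equilibrium from those with no non-collapsed $\epsilon$-equilibrium.*

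Instances of the second kind give an open set of data on which some trajectories avoid collapse and none of those converges.

A *surrogate objective* is a polynomial-time map from instances to local search problems in PLS, together with a polynomial-time decoder. Every local optimum must decode to a non-collapsed $\epsilon$-equilibrium whenever $Z_0$ is safe and a non-collapsed equilibrium exists. The objective may use any auxiliary variables.

**Corollary 3.3.** *If SG or EMA has a surrogate objective, then NP = coNP.*

Descent methods behave differently on both counts. Consider an efficiently computable field $\mathcal F$ whose size, Lipschitz constant and $\epsilon$-trajectories from $Z_0$ are polynomially bounded. Suppose some function $\Phi$ satisfies $|\Phi|,\|\nabla\Phi\|\le K$ and $\nabla\Phi\cdot\mathcal F\le-\|\mathcal F\|^2$ along these trajectories. On an $(\epsilon^2/8K)$-trajectory, $\Phi$ then decreases at rate at least $\epsilon^2/8$ while $\|\mathcal F\|\ge\epsilon/2$. So Euler's method reaches an $\epsilon$-equilibrium in polynomial time. This point is non-collapsed if $Z_0$ is safe, and collapsed if the data are doomed.

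## 4 A dynamical system perspective

### 4.1 An exact threshold for independent augmentations

If $x$ and $y$ are independent and identically distributed given a common sample, then $T$ is symmetric and positive semidefinite.

**Proposition 4.1.** *Assume $T=T^T\succeq0$, and let*

$$\lambda^*=\max_{\|u\|=1}\frac{(u^TTu)^2}{4\,u^T\Sigma u}.$$

*If $\lambda>\lambda^*$, every trajectory of (1) tends to $0$. If $\lambda\le\lambda^*$, there is an equilibrium of rank one. The second case holds exactly when $r\mapsto\det(r^2\Sigma-rT+\lambda I)$ has a real root.*

For such data, Sturm's theorem solves the problem of Theorem 3.1 in polynomial time.

### 4.2 Characterizing the equilibria for cyclic data

In our hard instances the input has $L\ge3$ blocks, indexed modulo $L$, and $T$ shifts them cyclically. Put $b_l=1+l/L^2$ for $0\le l<L$. Choose $\delta\ge0$ and square matrices $W_l,N_l$ of size $d+1$, such that $M_l=W_lW_l^T$ is positive definite and $N_lM_l$ is symmetric. The nonzero blocks of the data are

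$$
\Sigma_{ll}=b_l^{-2}W_l^{-1}(I+N_l)W_l,\qquad T_{l-1,l}=b_{l-1}^{-1}W_{l-1}^{-1}\big((2+\delta)I+N_l\big)W_l.\tag{2}
$$

The matrix $\Sigma$ is symmetric. Write the column blocks of $A$ and $C$ as $b_l\hat A_lW_l$ and $b_l\hat C_lW_l$. For $\lambda=1$, system (1) becomes

$$
\dot{\hat A}_l=-\hat A_l+b_l^{-1}B^TG_l,\qquad \dot B=-B+\sum_lb_lG_lM_l\hat A_l^T,\qquad \dot{\hat C}_l=\beta(\hat A_l-\hat C_l),\tag{3}
$$

where

$$E_l=b_l^{-1}B\hat A_l-\hat C_{l-1},\qquad G_l=(1+\delta)\hat C_{l-1}-E_l(I+N_l).$$

We call the data *critical* if $\delta=0$ and all $N_l=0$. In that case the signal passing around the cycle can just offset weight decay. We will see that it can do so only if the ellipsoids $v^TM_lv=1$ have a common point.

**Proposition 4.2.** *Let $\mathcal V$ be the set of common zeros, on the unit sphere of $\mathbb R^d$, of finitely many rational polynomials of degree at most two. One can compute in polynomial time rational admissible data whose nonzero equilibria modulo rotations are homeomorphic to $\mathcal V$. If $\mathcal V$ is empty, every trajectory tends to $0$. Deciding whether (1) has a nonzero equilibrium is $\exists\mathbb R$-complete.*

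The map $z\mapsto k^{-1}(z,z^{\otimes2},\dots,z^{\otimes k^2})$, for large $k$, puts any algebraic subset of a sphere defined over $\mathbb Q$ in this form. Our equilibria are rank deficient, so they lie outside the finite classification of Ponce et al. (2025).

### 4.3 A global simulation theorem

**Theorem 4.3.** *Let $f:\mathbb R^d\to\mathbb R^d$ be a rational polynomial map of degree at most two, with coefficients bounded by $P$. Let $R_0$ and $1/\eta$ be positive integers. In time polynomial in $P$, $R_0$, $1/\eta$ and the size of $f$, one can compute:*

- *rational admissible data with $m=(d+1)(d+2)$;*
- *numbers $\epsilon,\kappa\in(0,1)$ with polynomially bounded inverses;*
- *a code $\zeta(Z)\in\mathbb R^d$ that is linear in $(A^TA,C^TC)$.*

*Say that a curve tracks $f$ if $\|\kappa^{-1}\dot\zeta-f(\zeta)\|\le\eta$ almost everywhere. For every $n>m$ the following hold.*

*(a) Every $\epsilon$-trajectory that never collapses eventually tracks $f$ with $\|\zeta\|\le R_1$. Here $R_1=KR_0$ does not depend on $f$ or $\eta$.*

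*(b) For rational $\zeta_0$ with $\|\zeta_0\|\le R_0/2$, one can compute $Z_0$ with $\|Z_0\|\le m$ such that every $\epsilon$-trajectory starting within $\epsilon$ of $Z_0$ has $\|\zeta(0)-\zeta_0\|\le\eta$. As long as $\|\zeta\|\le R_0$, it tracks $f$, does not collapse, and keeps $A^TA$ within $\eta$ of its initial value.*

*(c) Suppose $f$ has nonzero Brouwer degree on a ball inside $\{\|\zeta\|\le R_0\}$, and $\|f\|\ge\eta$ on the boundary of that ball. Then (1) has an exact non-collapsed equilibrium.*

*Proof sketch.* Start from critical data whose ellipsoids meet in a single pair of antipodal points. An energy identity drives every non-collapsing trajectory close to the corresponding equilibrium. Apart from rotations, this equilibrium has $d+1$ neutral directions: an amplitude and the code. The $M_l$ write $f(\zeta)$ into the singular values of $B$, and the $N_l$ turn these singular values into a drift of $\zeta$. If the code grows too large, the amplitude decays and training collapses.

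## 5 Conclusions

For linear SG and EMA training, whether collapse can be avoided is an eigenvalue problem when the views are independent augmentations, and is PSPACE-complete for general views. The hardness is a worst-case statement and uses a non-symmetric cross-covariance, as in the prediction of one video frame from another. For independent augmentations below the threshold, we do not determine the complexity of predicting collapse from a given initialization.

## 6 Proofs

The proofs for Section 3 use Theorem 4.3, which is proved last and does not depend on them.

### Proof of Lemma 2.2

For non-admissible data, the constants in this proof may depend on the data. Let $\nu=\|B^TB-AA^T\|_*$. By (1), the derivative of $B^TB-AA^T$ is $-2\lambda(B^TB-AA^T)$ plus an error of nuclear norm at most $2\epsilon(\|A\|+\|B\|)$. Also,

$$\|B\|^2\le\|A\|^2+\nu,\qquad \|BA\|^2\ge\frac{\|A\|^4}{m}-\nu\|A\|^2\ge\frac{\|A\|^4}{2m}-\frac{m\nu^2}2.$$

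Young's inequality gives

$$\tfrac{d}{dt}\|A\|^2\le-\|A\|^4/K+K(\nu^2+\|C\|^2+1),\qquad \tfrac d{dt}\nu^2\le-\lambda\nu^2+K(\|A\|^2+1).$$

For EMA it also gives $\frac d{dt}\|C\|^2\le-\frac\beta2\|C\|^2+K(\|A\|^2+1)$. Let $\Psi=\|A\|^2+K'(\nu^2+\beta^{-1}\|C\|^2)$, with $K'$ a large enough polynomial. Then $\dot\Psi\le-\Psi/K+K$. This bounds $Z$, and the equation for $B^TB-AA^T$ then bounds $\nu$.

For the last claim, suppose $\|A\|,\|B\|,\|C\|\le1/10$. The terms containing $\Sigma$ decrease the norms, so

$$\tfrac d{dt}\|A\|\le-\|A\|+0.6\|C\|,\qquad \tfrac d{dt}\|B\|\le-\|B\|+0.6\|C\|.$$

For EMA, $\frac d{dt}\|C\|\le\beta(\|A\|-\|C\|)$. The region is thus invariant, and all three norms tend to zero in it. ∎

### Proof of Theorem 3.1

**Membership.** Run Euler's method from $Z_0$, with an inverse-polynomial step and rounding to a finer inverse-polynomial grid. By Lemma 2.2, the interpolated curve is an $\epsilon$-trajectory that visits at most exponentially many grid points. Whether it collapses can be checked in polynomial space, and this decides the instance.

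**Step 1: a Boolean network.** Fix a polynomial-space decider and an input. Build a circuit acting on a configuration, a binary counter and a flag. The counter is incremented cyclically, with a period exceeding the running time by at least two. The configuration is reset to the initial one when the counter is zero, and is otherwise advanced by one step, with halting configurations fixed. The flag is raised exactly when the configuration is accepting.

If the machine accepts, every orbit of the circuit raises the flag. If it rejects, the orbit of the starting state never does.

Arrange the circuit in layers of fan-in at most two, identify the last layer with the first, and update all gates simultaneously. This gives a map $\Gamma:\{\pm1\}^k\to\{\pm1\}^k$, each coordinate of which depends on at most two coordinates. Let coordinate 1 be the flag of the first layer, with $+1$ meaning raised. Let $\sigma^0$ list the values of the gates on the starting state. If the machine accepts, every orbit of $\Gamma$ raises the flag. If it rejects, the orbit of $\sigma^0$ never does.

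**Step 2: a flow with constraints.** Let $\tilde\Gamma_i$ be a continuous $[-1,1]$-valued function of the variables of $\Gamma_i$, equal to $\Gamma_i(\operatorname{sign}x)$ when they have modulus at least $1/2$. Use one fixed function for each type of gate. For $\xi=(u,v,x,y)\in\mathbb R^{2+2k}$, consider

$$
\begin{aligned}
\dot u&=-v+u(1-u^2-v^2),&\dot y_i&=10\max(u,0)\,(\tilde\Gamma_i(x)-y_i),\\
\dot v&=u+v(1-u^2-v^2),&\dot x_i&=10\max(-u,0)\,(y_i-x_i),
\end{aligned}\tag{4}
$$

with an error of at most $10^{-3}$ allowed in each equation. The *constraints* $c_j(\xi)$ are the polynomials

$$\xi_i^2-4,\qquad 3-5(u^2+v^2),\qquad 4u-1-5x_i^2,\qquad 2x_1.$$

Once $u^2+v^2>0.4$, the radius of $(u,v)$ enters $[0.99,1.01]$ and stays there. The angular speed is then within $0.003$ of 1. Time splits into alternating half-turns with $u\ge0$ and $u\le0$. Each lasts at most 4 and has $\int10|u|\ge19$.

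During a positive half-turn, each $x_i$ moves by at most $0.004$. Suppose all $|x_i|\ge1/2$ during it, with sign vector $\sigma$, and all coordinates are bounded by 3. Then $y$ ends within $0.005$ of $\Gamma(\sigma)$ in each coordinate. Hence $x$ is within $0.02$ of $\Gamma(\sigma)$ throughout the next positive half-turn. Two facts follow.

* **(I)** Start sufficiently near $\xi^0=(0,-1,\sigma^0,\sigma^0)$. By induction the solution follows the orbit of $\sigma^0$, with all coordinates bounded by $1.1$. As long as that orbit keeps the flag down, all constraints lie in $[-20,-1]$.
* **(II)** Suppose a solution has all $c_j<1$ on a half-line. Each late positive half-turn contains a time with $u\ge0.99$, and at that time $|x_i|>0.62$ for all $i$. So the successive sign vectors form an orbit of $\Gamma$. Its flag stays down, because $x_1<1/2$. The machine therefore rejects.

**Step 3: a quadratic field.** By the Weierstrass theorem, replace each right-hand side of (4) by a rational polynomial within $10^{-3}/2$ of it when all coordinates lie in $[-3,3]$. There are finitely many types of right-hand side, so the degrees and coefficients are bounded by absolute constants.

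Add a variable $p_\alpha$ for each monomial $\xi^\alpha$ of degree at least two that divides a monomial in use. Substitute $p_\alpha$ for $\xi^\alpha$ in the equation for $\xi$, which becomes affine. Add a variable $w_j$ for each constraint, and set

$$\dot p_\alpha=\Lambda(\xi_ip_{\alpha-e_i}-p_\alpha),\qquad \dot w_j=\Lambda\big(w_j^2+c_j(\xi)\big).$$

Here $i$ is any index with $\alpha_i>0$, and $p_{e_i}$ means $\xi_i$. This defines a quadratic field $f$ in some dimension $d$. Let $\zeta_0$ have $\xi=\xi^0$, $p_\alpha=(\xi^0)^\alpha$ and $w=0$.

Take $R_0$ to be a large constant times $d$. This fixes $R_1$ in Theorem 4.3, independently of $\Lambda$. Then take $\Lambda$ to be a large enough polynomial, and $\eta=1/\Lambda$.

Consider a solution of $\dot\zeta=f(\zeta)$ with error at most $\eta$ that stays in the ball of radius $R_1$. It has $\|\dot\xi\|\le K$, independently of $\Lambda$. The errors $\Delta_\alpha=p_\alpha-\xi^\alpha$ satisfy

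$$\dot\Delta_\alpha=\Lambda(\xi_i\Delta_{\alpha-e_i}-\Delta_\alpha)+O(1).$$

By induction on the degree, they are $O(1/\Lambda)$ at large times, and at all times if the solution starts within $\eta$ of $\zeta_0$. At those times $\xi$ solves (4) within the allowed error, provided its coordinates lie in $[-3,3]$.

Suppose the machine rejects. By (I), solutions starting within $\eta$ of $\zeta_0$ keep $w_j\in[-5,1/2]$, and all their coordinates are bounded by an absolute constant. They never reach radius $R_0$. By Theorem 4.3(b), $Z_0$ is safe.

Conversely, suppose some $\epsilon$-trajectory never collapses. Theorem 4.3(a) gives a solution as above on a half-line. If $c_j\ge1$ at some time, then $c_j\ge1/2$ for a further time $1/K$. During that time $\dot w_j\ge\Lambda(w_j^2+1/4)$, which forces blow-up within time $2\pi/\Lambda<1/K$. So all $c_j<1$, and by (II) the machine rejects. Thus the data are doomed when it accepts. ∎

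For the statement following Theorem 3.1, use a machine that counts to $2^k$ and then accepts, and apply (I) and Theorem 4.3(b) up to that time.

### Proof of Proposition 3.2

We reduce from positive 1-in-3 satisfiability, which is NP-complete (T. Schaefer, 1978). Let $H(x)=\sum(x_i+x_j+x_k+1)^2$, summed over the clauses. On sign vectors $H$ is a multiple of 4, and it vanishes exactly at the solutions. Let $f$ be the field

$$
\begin{gathered}
\dot x_i=-p_ix_i,\qquad \dot p_i=x_i^2-1-p_i,\\
\dot u=-qu-\omega v,\qquad \dot v=-qv+\omega u,\qquad \dot q=u^2+v^2-1-q,\\
\dot\omega=H(x)-v-\omega,\qquad \dot w=w^2+q^2+\|p\|^2-10^{-2}.
\end{gathered}
$$

For a sign vector $\sigma$, let $\zeta_\sigma$ be the point with $x=\sigma$, $p=0$ and $(u,v,q,\omega,w)=(1,0,0,0,-0.1)$. Apply Theorem 4.3 with $\zeta_0=\zeta_{(1,\dots,1)}$, and with $R_0$ and $1/\eta$ large enough polynomials.

*Safety.* The pairs $(x_i,p_i)$ and $(\sqrt{u^2+v^2},q)$ obey the same planar system, which has a hyperbolic sink at $(1,0)$. They stay within $O(\eta)$ of it. Then $\omega$ is polynomially bounded and $w\in[-0.2,0]$. By (b), $Z_0$ is safe.

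*Satisfiable formulas.* If $H(\sigma)=0$, then $f(\zeta_\sigma)=0$ and $\nabla H(\sigma)=0$. The Jacobian there is block diagonal in $(x_i,p_i)$, $(u,q)$, $(v,\omega)$ and $w$, with invertible blocks from a fixed finite list. So (c) applies on a ball of inverse-polynomial radius.

*Unsatisfiable formulas.* By (a), a non-collapsed $\epsilon$-equilibrium gives a point with $\|f\|\le\eta$. The equation for $w$ gives $|q|,|p_i|\le0.11$, so $x_i^2$ and $u^2+v^2$ exceed $0.8$. It follows that $p,q,\omega=O(\eta)$, that $x$ is within $O(\eta)$ of a sign vector $\sigma$, and that $|v|\le1+O(\eta)$. The equation for $\omega$ then gives $H(\sigma)<4$. So $\sigma$ is a solution, a contradiction. ∎

### Proof of Corollary 3.3

A problem in PLS always has a local optimum of polynomial size, and local optimality can be verified in polynomial time. Consider the instances of Proposition 3.2. A local optimum that does not decode to a non-collapsed $\epsilon$-equilibrium exists exactly when the formula is unsatisfiable. It is therefore a polynomial certificate of unsatisfiability. ∎

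### Proof of Proposition 4.1

Maximizing first over $r$ shows that $\lambda^*=\max_r\lambda_{\max}(rT-r^2\Sigma)$. This and the intermediate value theorem give the determinant criterion. If $\lambda\le\lambda^*$, choose $r>0$ and a unit vector $u$ with $(rT-r^2\Sigma)u=\lambda u$. For any unit $e\in\mathbb R^n$, the state $A=C=reu^T$, $B=ree^T$ is an equilibrium.

Now let $\lambda>\lambda^*$. By Lemma 2.2, the $\omega$-limit set of any trajectory is nonempty, compact and invariant, and $G:=AA^T=B^TB$ on it. Consider a trajectory inside this set.

The matrix $[A,B^T]$ solves a linear equation whose coefficients act on the right. Its column space, which is the range of $G$, is therefore constant. Taking inverses on this space, $\operatorname{tr}G^{1/2}$ is differentiable, and

$$\tfrac d{dt}\operatorname{tr}G^{1/2}=\operatorname{tr}(G^{-1/2}B^TCTA^T)-\operatorname{tr}(G^{1/2}A\Sigma A^T)-\lambda\operatorname{tr}G^{1/2}.$$

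Since $\|G^{-1/2}B^T\|_{\rm op}\le1$ and $T\succeq0$, the first term is at most $\frac12\operatorname{tr}(CTC^T)+\frac12\operatorname{tr}(ATA^T)$. Moreover,

$$\beta^{-1}\tfrac d{dt}\operatorname{tr}(CTC^T)\le\operatorname{tr}(ATA^T)-\operatorname{tr}(CTC^T).$$

Let $r_i$ and $u_i$ be the singular values and right singular vectors of $A$. Then

$$\frac d{dt}\Big(\|A\|_*+\frac{\operatorname{tr}(CTC^T)}{2\beta}\Big)\le\sum_ir_i\big(r_iu_i^TTu_i-r_i^2u_i^T\Sigma u_i-\lambda\big)\le-(\lambda-\lambda^*)\|A\|_*.$$

So $\|A\|_*$ is integrable and Lipschitz in time. Hence $A\to0$, and then $B,C\to0$. The $\omega$-limit set thus contains the origin. The origin is a hyperbolic sink, so the original trajectory converges to it. ∎

### Two identities for cyclic data

**Energy.** Consider families $\mathbf a=(a_l,c_l)_l$ of vectors in $\mathbb R^n$, with $c_l=a_l$ for SG. Define two quadratic forms, and use the same symbols for their polarizations:

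$$\langle\mathbf a,\mathbf a\rangle=\frac1{L'}\sum_l\Big(\|a_l\|^2+\frac2\beta\|c_l\|^2\Big),\qquad L'=L(1+2/\beta),$$

$$\mathcal D_B(\mathbf a,\mathbf a)=\sum_l\big(\|b_l^{-1}Ba_l-c_{l-1}\|^2+\|a_l-c_l\|^2\big).$$

Let $e_0,\dots,e_d$ be the standard basis and $\mathbf a_i=(\hat A_le_i,\hat C_le_i)_l$. By (3), $\dot{\mathbf a}_i=\mathcal L_B\mathbf a_i+\mathbf g_i$. Here $\mathcal L_B$ is the linear system

$$\dot a_l=-a_l+b_l^{-1}B^T(2c_{l-1}-b_l^{-1}Ba_l),\qquad \dot c_l=\beta(a_l-c_l),$$

and $\mathbf g_i$ adds $b_l^{-1}B^T(\delta\hat C_{l-1}-E_lN_l)e_i$ to $\dot a_l$. Under $\mathcal L_B$,

$$a_l\cdot\dot a_l=-\|a_l\|^2+\|c_{l-1}\|^2-\|b_l^{-1}Ba_l-c_{l-1}\|^2.$$

Summing gives $L'\langle\mathbf a,\mathcal L_B\mathbf a\rangle=-\mathcal D_B(\mathbf a,\mathbf a)$. By polarization,

$$\tfrac d{dt}\langle\mathbf a_i,\mathbf a_j\rangle=-\tfrac2{L'}\mathcal D_B(\mathbf a_i,\mathbf a_j)+\langle\mathbf g_i,\mathbf a_j\rangle+\langle\mathbf a_i,\mathbf g_j\rangle.\tag{5}$$

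Put $V=\sum_i\langle\mathbf a_i,\mathbf a_i\rangle$ and $\mathcal D=\sum_l(\|E_l\|^2+\|\hat A_l-\hat C_l\|^2)$. For critical data, $L'\dot V=-2\mathcal D$.

**Gram matrices.** Let $X_{kl}=\hat A_k^T\hat A_l$ and $\chi_{kl}=\frac12(b_k/b_l+b_l/b_k)$. For critical data,

$$\hat A_k^T\dot{\hat A}_l=-X_{kl}+(b_k/b_l)(\hat C_{k-1}+E_k)^T(\hat C_{l-1}-E_l).$$

On $\|Z\|\le K$ this gives

$$\dot X_{kl}=-2X_{kl}+2\chi_{kl}X_{k-1,l-1}+O(\sqrt{\mathcal D}).\tag{6}$$

The linear part of (6) splits according to $k-l$ modulo $L$. For $k\ne l$ we have $L^{-4}/8\le\chi_{kl}-1\le L^{-2}/2$. A diagonal similarity of condition number at most 2 replaces the weights around each cycle by their geometric mean $\bar\chi$. The resulting matrix is normal, with eigenvalues $2(\bar\chi e^{2\pi ij/L}-1)$.

Since $\cos(2\pi/L)\le1-8/L^2$, the eigenvalues with $j\not\equiv0$ have real part at most $-1/K$. For $j=0$ and $k\ne l$, the eigenvalue is at least $1/K$. So every mode has an exponent of real part at least $1/K$ in modulus, except the mean $X=L^{-1}\sum_lX_{ll}$.

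### Proof of Proposition 4.2

Take critical data with $M_0=I$, $M_1=I+\frac12\operatorname{diag}(1,-I_d)$ and $M_{j+1}=I+Q_j$. Here $Q_j$ is the matrix of the homogenized $j$th equation, scaled to have operator norm at most $1/2$. Add a trivial equation if needed so that $L\ge3$. These data are admissible.

By Lemma 2.2 and LaSalle's principle, on any $\omega$-limit set we have $\mathcal D=0$ and

$$B^TB=AA^T=\sum_kb_k^2\hat A_kM_k\hat A_k^T.\tag{7}$$

Trajectories in this set are bounded in both time directions. So (6) forces $X_{ll}=X$, and $X_{kl}=0$ for $k\ne l$. Multiply (7) by $\hat A_l^T$ and $\hat A_l$, and use $B\hat A_l=b_l\hat A_{l-1}$. This gives

$$XM_lX=X\quad\text{for all }l.\tag{8}$$

By the case $l=0$, $X$ is an orthogonal projector. Every form $M_l-I$ vanishes on its range. By the case $l=1$, this range meets $e_0^\perp$ trivially. So either $X=0$ and $Z=0$, or $X=vv^T$ with $v=(1,z)/\sqrt2$ and $z\in\mathcal V$. In the second case there are orthonormal vectors $u_l$ with

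$$\hat A_l=\hat C_l=u_lv^T,\qquad B=\sum_lb_lu_{l-1}u_l^T,\tag{9}$$

because $B$ vanishes on their orthogonal complement by (7). Conversely, (9) is an equilibrium for every $z\in\mathcal V$. We obtain a continuous bijection from the compact set $\mathcal V$ to the Hausdorff quotient, hence a homeomorphism. If $\mathcal V$ is empty, every $\omega$-limit set is $\{0\}$.

To make the data rational, we use rectangular factors. A positive rational $a/b=ab/b^2$ is a short sum of rational squares, by the binary expansion of $ab$. An $LDL^T$ decomposition therefore gives $M_l=W_lW_l^T$ with $W_l$ rational and of polynomial size. Put

$$W_l^+=W_l^TM_l^{-1},\qquad \Sigma_{ll}=b_l^{-2}I,\qquad T_{l-1,l}=2b_{l-1}^{-1}W_{l-1}^+W_l.$$

If $A_l$ is the $l$th block of $A$, then $A_l^\perp=A_l(I-W_l^+W_l)$ satisfies $\dot A_l^\perp=-(I+b_l^{-2}B^TB)A_l^\perp$. This part and its teacher counterpart vanish on $\omega$-limit sets, where (3) and the argument above apply unchanged.

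Finally, deciding whether rational quadratic polynomials have a common zero in the unit ball is $\exists\mathbb R$-complete (M. Schaefer, 2013). One slack variable turns the ball into a sphere, which proves hardness. Membership in $\exists\mathbb R$ is immediate. ∎

### Proof of Theorem 4.3

**The data.** Rescale space and time by polynomial factors. We may then assume that $R_0=1$ and $f_i(\zeta)=(1,\zeta)^TQ_i(1,\zeta)$, with $Q_i$ symmetric and $\|Q_i\|_{\rm op}\le1/2$. From now on $K$ does not depend on $f$ or $\eta$.

Let $L=d+2$, $Q_0=0$ and $Q_{d+1}=\operatorname{diag}(0,I_d)$. Let $1/s$ be an integer that is a large enough polynomial in $d$ and $1/\eta$, and put $D_s=\operatorname{diag}(s,I_d)$. Choose rational square matrices $W_l$ with

$$M_l=W_lW_l^T=I+D_sQ_lD_s+O(s^6).$$

Let $F_0=e_1+\dots+e_d$, $F_i=-e_i$ for $1\le i\le d$, and $F_{d+1}=0$. Set

$$N_l=s^2\big(e_0F_l^T+M_lF_le_0^TM_l^{-1}\big),\qquad \delta=4s^4,\qquad\epsilon=s^6,\qquad\kappa=\frac{s^3}{2L'}.$$

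Then $N_lM_l$ is symmetric, and the data (2) are admissible. Define the rotation-invariant quantities

$$\rho=\tfrac12\big(\langle\mathbf a_0,\mathbf a_0\rangle-1\big),\qquad z_i=\langle\mathbf a_0,\mathbf a_i\rangle,\qquad\zeta=z/s.$$

We have $(1,z)^TM_l(1,z)=1+q_l(z)+O(s^6)$ for bounded $z$, where

$$q_0=\|z\|^2,\qquad q_i=\|z\|^2+s^2f_i(z/s),\qquad q_{d+1}=2\|z\|^2.$$

Put $r_l=\rho+q_l(z)/2$, and let $u_0,\dots,u_{n-1}$ be the standard basis of $\mathbb R^n$. The *model state* $Z(\rho,z)$ is

$$\hat A_l=\hat C_l=u_l(1+\rho,z)^T,\qquad B=\sum_lb_l(1+r_l)u_{l-1}u_l^T.$$

Finally, the *clock system* is the critical system (3) with a single column and all $M_l=1$. It has the equilibrium $\mathbf a^*=(u_l,u_l)_l$, $B^*=\sum_lb_lu_{l-1}u_l^T$. Let $J$ be its Jacobian there.

**Lemma 6.1.** *(i) $e^{t\mathcal L_{B^*}}\mathbf a=\langle\mathbf a,\mathbf a^*\rangle\mathbf a^*+O(e^{-t/K}\|\mathbf a\|)$.*

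*(ii) $e^{tJ}=\Pi+O(e^{-t/K})$, where $\Pi$ is a projection of norm at most $K$ onto $\ker J$. This kernel is spanned by $(\mathbf a^*,B^*)$ and the infinitesimal rotations of that point.*

*Proof.* For $k,l<L$, write $\theta=b_k/b_l$, $\chi=(\theta+\theta^{-1})/2$ and $\psi=(\theta-\theta^{-1})/2$. Then $\chi^2-\psi^2=1$, and $|\psi|\ge1/K$ when $k\ne l$.

(i) Let $x_{kl}=u_k\cdot a_l$ and $c_{kl}=u_k\cdot c_l$. For $k\ge L$ we have $\dot x_{kl}=-x_{kl}$. For $k<L$,

$$\dot x_{kl}=-(1+\theta^2)x_{kl}+2\theta c_{k-1,l-1}.$$

Summing over $k\ne l$ gives

$$\frac d{dt}\sum\Big(\frac{x_{kl}^2}{1+\theta^2}+\frac{c_{kl}^2}\beta\Big)\le-\sum(1-\chi^{-1})(x_{kl}^2+c_{k-1,l-1}^2),$$

so these coordinates decay at rate $1/K$. On the coordinates with $k=l$, $\mathcal D_{B^*}$ is the Dirichlet form of a cycle with at most $2L$ vertices. Its kernel is $\mathbb R\mathbf a^*$ and its gap is at least $1/K$. By the energy identity, $\langle\mathbf a,\mathbf a^*\rangle$ is conserved and the orthogonal part decays at rate $1/K$.

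(ii) Let $x_{kl},c_{kl}$ now be the coordinates of the perturbation of $\mathbf a$, and let $\Delta$ be the perturbation of $B$. For $k,l<L$ put

$$y_{kl}=b_l^{-1}u_{k-1}^T\Delta u_l,\qquad\varepsilon_{kl}=y_{kl}+\theta x_{kl}-c_{k-1,l-1},$$

$$S=x_{kl}+x_{lk},\qquad \omega=\dot x_{kl}-\dot x_{lk},\qquad Y=\varepsilon_{kl}-\varepsilon_{lk}.$$

Define $S'$ and $\omega'$ in the same way, with $c_{k-1,l-1}$ and $c_{l-1,k-1}$ in place of $x_{kl}$ and $x_{lk}$. Linearizing (3) gives

$$
\begin{aligned}
\dot x_{kl}&=-x_{kl}+\theta y_{lk}+\theta(c_{k-1,l-1}-\varepsilon_{kl})=-S+\theta(S'-Y),\\
\dot y_{kl}&=-y_{kl}+\theta x_{lk}+c_{k-1,l-1}-\varepsilon_{kl}=-2\varepsilon_{kl}+\theta S.
\end{aligned}
$$

The system splits into three parts.

*Diagonal part.* For $k=l$,

$$\dot x_{ll}=2(c_{l-1,l-1}-x_{ll}),\qquad \dot y_{ll}=2(c_{l-1,l-1}-y_{ll}).\tag{10}$$

As in (i), all these coordinates converge at rate $1/K$ to a common value. The limit is a multiple of $(\mathbf a^*,B^*)$.

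*Off-diagonal part.* For $k\ne l$, both less than $L$, we obtain

$$\dot\varepsilon_{kl}=-2\varepsilon_{kl}+\theta^2(S'-Y)-\dot c_{k-1,l-1},\tag{11}$$

and hence

$$\dot S=2(\chi S'-\psi Y-S),\qquad\omega=2(\psi S'-\chi Y),\qquad\dot\omega=2\psi\dot S'-4\chi^2\omega+2\chi\omega'.\tag{12}$$

Note that $(\chi S'-\psi Y)^2=S'^2-Y^2+\omega^2/4$. With Young's inequality this yields

$$\tfrac d{dt}S^2=2(S'^2-S^2)+\tfrac12\omega^2-2Y^2-\tfrac12\dot S^2,\qquad \tfrac d{dt}\omega^2\le-6\omega^2+2\omega'^2+\dot S'^2.$$

Let norms now sum over all pairs $k\ne l$. For each $\phi\in\{S,\omega,\dot S\}$, the teacher equation gives $\beta^{-1}\frac d{dt}\|\phi'\|^2\le\|\phi\|^2-\|\phi'\|^2$. For SG both sides are zero. Therefore

$$H=\|S\|^2+\tfrac14\|\omega\|^2+\beta^{-1}\big(2\|S'\|^2+\tfrac34\|\omega'\|^2+\tfrac38\|\dot S'\|^2\big)$$

satisfies

$$\dot H\le-2\|Y\|^2-\tfrac14(\|\omega\|^2+\|\omega'\|^2)-\tfrac18(\|\dot S\|^2+\|\dot S'\|^2).$$

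By (12) and $|\psi|\ge1/K$, the quantities on the right also control $S'$ and $S$. Hence $\dot H\le-H/K$.

It follows that $S,S',\omega,Y$ decay at rate $1/K$. Then so do $\dot x$ and $\dot c$, then $\varepsilon$ by (11), and then $\dot y$. The solution converges at this rate to a point with $x$ skew-symmetric, $c=x$ and $\varepsilon=0$. Such a point is an infinitesimal rotation.

*Outer part.* For $k\ge L>l$, put $y=b_l^{-1}u_{l-1}^T\Delta u_k$ and $\tilde y=b_l^{-1}u_k^T\Delta u_l$. Then

$$\dot x_{kl}=y-x_{kl},\qquad\dot y=x_{kl}-y,\qquad\dot{\tilde y}=2(c_{k,l-1}-\tilde y).$$

The solution converges exponentially to a point with $y=c_{kl}=x_{kl}$ and $\tilde y=x_{k,l-1}$, again an infinitesimal rotation. The remaining entries of $\Delta$ decay like $e^{-t}$. ∎

Let $\mathcal N(\mu)$ be the set of states in which $(\mathbf a_0,B)$ is within $\mu^2$ of a rotation of $(\mathbf a^*,B^*)$ and $\|(\mathbf a_1,\dots,\mathbf a_d)\|\le\mu$.

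**Lemma 6.2.** *Let $s\le\mu\le1/K$ and $\tau=\mu^{-1/8}$. Suppose an $\epsilon$-trajectory lies in $\mathcal N(\mu)$ on $[t_0,t_1]$. Suppose also that either $t_1-t_0\ge\tau$, or $Z(t_0)$ is within $\epsilon$ of a model state. Then $Z(t_1)$ is within $O(\mu^{11/4})$ of a rotation of $Z(\rho(t_1),z(t_1))$. At almost all such times,*

$$L'\dot\rho=4Ls^4-\sum_lr_l^2+O(\mu^{19/4}),\qquad L'\dot z=\tfrac12s^4f(\zeta)+O(\mu^{19/4}).\tag{13}$$

*Proof.* First suppose $t_1-t_0\ge\tau$. Keep the last $\tau$ units of time and relabel them $[0,\tau]$. Rotate so that $\xi=(\mathbf a_0,B)-(\mathbf a^*,B^*)$ has $\|\xi(0)\|\le\mu^2$.

On $\mathcal N(\mu)$ we have $E_l=O(\mu)$, so the terms of (3) containing $N_l$ or $\delta$ are $O(\mu^3)$. Also $(M_l)_{00}=1+O(s^2)$, and $(M_l)_{0i}=O(s)$ for $i\ge1$. Hence $\dot\xi=J\xi+O(\mu^2+\|\xi\|^2)$. Since $e^{tJ}=O(1)$, a continuity argument gives $\xi=O(\tau\mu^2)$ on $[0,\tau]$.

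For $i\ge1$ it follows that $\dot{\mathbf a}_i=\mathcal L_{B^*}\mathbf a_i+O(\tau\mu^3)$. By Lemma 6.1(i), there is a constant vector $\bar z=O(\mu)$ with

$$\mathbf a_i(t)=\bar z_i\mathbf a^*+O(\mu e^{-t/K}+\tau^2\mu^3).$$

Substitute this into the equation for $B$. Up to $O(\mu^2e^{-t/K}+\mu^3)$, it differs from that of the clock system by $\sum_lb_lq_l(\bar z)u_{l-1}u_l^T$. By (10), this term is $-J\xi^\circ$, where

$$\xi^\circ=\Big(0,\ \tfrac12\sum_lb_lq_l(\bar z)u_{l-1}u_l^T\Big).$$

So $\dot\xi=J(\xi-\xi^\circ)+O(\mu^2e^{-t/K}+\mu^3)$.

We have $\tau e^{-\tau/K}=O(\mu^2)$. By Lemma 6.1(ii), $\xi(\tau)-\xi^\circ$ is therefore within $O(\mu^3)$ of an element of $\ker J$ of size $O(\mu^2)$. Undo its rotational part by a rotation within $O(\mu^2)$ of the identity, which adds errors $O(\mu^3)$. The state is then $Z(\bar\rho,\bar z)+O(\tau^2\mu^3)$ for some $\bar\rho=O(\mu^2)$. By their definitions, $\rho$ and $z$ equal $\bar\rho$ and $\bar z$ up to the same error. Since $\tau^2\mu^3=\mu^{11/4}$, this proves the first claim.

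If instead $t_1-t_0<\tau$ and the trajectory starts within $\epsilon$ of a model state, the same argument applies with the transient terms absent.

For (13), put $\nu=\mu^{11/4}$ and rotate so that the state is $Z(\rho,z)+O(\nu)$. Then

$$E_le_0=r_lu_{l-1}+O(\nu),\qquad E_le_i=O(\nu)\ \ (i\ge1),\qquad\hat A_l-\hat C_l=O(\nu),$$

with $r_l=O(\mu^2)$. Since $e_0^TM_lF_l=O(s)$, we get $E_lN_l=s^2r_lu_{l-1}F_l^T+O(\mu^2\nu)$. Up to $O(\mu^2\nu)$, the $a_l$ components of $\mathbf g_0$ and $\mathbf g_i$ are thus $\delta u_l$ and $-s^2r_l(F_l\cdot e_i)u_l$. To the same accuracy, $\mathcal D_B(\mathbf a_0,\mathbf a_0)=\sum_lr_l^2$ and $\mathcal D_B(\mathbf a_0,\mathbf a_i)=0$. Now (13) follows from (5), because

$$-\sum_lr_l\,(F_l\cdot e_i)=r_i-r_0=\tfrac12s^2f_i(\zeta).\qquad∎$$

**Proof of (b).** Take $Z_0=Z(0,s\zeta_0)$. Choose $\mu=O(s)$ so that all model states with $|\rho|\le5s^2$ and $\|z\|\le s$ lie in $\mathcal N(\mu/2)$. Lemma 6.2 applies as long as the trajectory stays in $\mathcal N(\mu)$.

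While $\|\zeta\|\le1$ we have $|r_l-\rho|\le s^2$. By (13), $\dot\rho>0$ near $\rho=-s^2/2$ and $\dot\rho<0$ near $\rho=4s^2$. So $\rho$ stays between these values. The state then stays within $O(\mu^{11/4})$ of $\mathcal N(\mu/2)$, and cannot leave $\mathcal N(\mu)$. In particular it does not collapse, and $A^TA$ moves by $O(s)$. Finally, (13) gives $\kappa^{-1}\dot\zeta=f(\zeta)+O(s^{3/4})$.

**Proof of (a).** Fix an $\epsilon$-trajectory that never collapses. We consider only times late enough for the bounds of Lemma 2.2 to hold. Call a quantity *negligible* if it is $O(s^c)$ for an absolute constant $c>0$.

*Step 1: the trajectory eventually stays in $\mathcal N(\mu)$ for a negligible $\mu$.* On $\|Z\|\le K$, system (3) is within $O(s)$ of the critical system obtained by setting $s=0$. So $L'\dot V=-2\mathcal D+O(s)$. Equations (6) and (7) hold with additional errors $O(s)$, the latter in nuclear norm.

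Call a time window of length $s^{-1/2}$ *quiet* if $\int\mathcal D$ over it is negligible. We claim that at the midpoint of a quiet window the state is at negligible distance from a rotation of $Z(0,0)$.

Indeed, $\mathcal D$ is $K$-Lipschitz in time, so it is negligible throughout the window. Integrate the stable modes of (6) forward from the left end, and the unstable modes backward from the right end. At the midpoint, $X_{ll}-X$ and the $X_{kl}$ with $k\ne l$ are then negligible. Hence (8) holds up to a negligible error.

Subtracting the cases $l=0$ and $l=d+1$ of (8) shows that $X\operatorname{diag}(0,I_d)X$ is negligible. So all entries of $X$ other than its top-left entry $x_0$ are negligible, and so is $x_0^2-x_0$. If $x_0$ were near 0, then $A$ and $C$ would be negligible, and so would $B$ by (7). That would be a collapse.

So $x_0-1$ is negligible. Up to negligible errors, the vectors $\hat A_le_0$ are orthonormal, the other columns vanish, $\hat C_l=\hat A_l$ and $B\hat A_l=b_l\hat A_{l-1}$. By (7), $B$ is negligible on the orthogonal complement of these vectors. This proves the claim.

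Now take a late window that ends where $V$ is within $s$ of $\limsup V$. Across it, $V$ drops by at most $2s$. So $\int\mathcal D=O(s^{1/2})$, and $V$ varies by $O(s^{1/2})$ on the window. By the claim, $\limsup V-1$ is negligible. A late window that starts where $V$ is within $s$ of $\liminf V$ shows likewise that $\liminf V-1$ is negligible. By the energy identity every late window is then quiet, and the claim completes Step 1.

*Step 2: improving $\mu$ to $O(s)$.* Suppose the trajectory eventually stays in $\mathcal N(\mu)$, with $s\le\mu\le1/K$. Since $r_0^2+r_{d+1}^2\ge(\rho^2+\|z\|^4)/13$, equation (13) gives

$$L'\dot\rho\le-\tfrac1{13}(\rho^2+\|z\|^4)+O(s^4+\mu^{19/4}),\qquad\dot z=O(\mu^4).$$

As $\rho$ remains bounded, the first inequality implies $\limsup\rho^2=O(s^4+\mu^{19/4})$.

Average that inequality over any late window of length $\mu^{-5/2}$, using $\rho=O(\mu^2)$. The window must contain a time with $\|z\|^4=O(s^4+\mu^{9/2})$. On the window, $z$ varies by $O(\mu^{3/2})$. So $\|z\|=O(s+\mu^{9/8})$ at all late times.

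By Lemma 6.2, the trajectory eventually stays in $\mathcal N(\mu')$ with $\mu'=K(s+\mu^{9/8})$. For negligible $\mu$ and small $s$, we have $\mu'\le Ks+\mu/2$. Starting from Step 1, finitely many iterations give $\mu=O(s)$. Then $\|\zeta\|\le K$, and (13) gives $\kappa^{-1}\dot\zeta=f(\zeta)+O(s^{3/4})$.

**Proof of (c).** We look for an equilibrium of the form $\hat A_l=\hat C_l=u_lv_l^T$, $B=\sum_lb_l(1+t_l)u_{l-1}u_l^T$. By (3), it suffices that $(1+t_l)^2=v_l^TM_lv_l$ and $v_l^T=v_{l-1}^TP_l$ for all $l$, where

$$P_l=(1+t_l)\big((2+\delta)I+N_l\big)\big(I+(1+t_l)^2(I+N_l)\big)^{-1}.$$

For $t_l=O(s^2)$,

$$P_l=I+\tfrac12\big((\delta-t_l^2)I-t_lN_l\big)+O(s^6).$$

Take as unknowns $h\in[-s^3,s^3]^L$, $\rho\in[0,4s^2]$, and $\zeta$ in the given ball. Put $z=s\zeta$, $t_l=r_l+h_l$ and $v_{-1}=(1+\rho,z)$. Define $v_0,\dots,v_{L-1}$ by the recursion above. It remains to make the following expressions vanish:

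$$(1+t_l)^2-v_l^TM_lv_l=2h_l+O(s^4),$$

$$2(v_{L-1}-v_{-1})=\Big(4Ls^4-\sum_lr_l^2,\ \tfrac12s^4f(\zeta)\Big)+O(s^5).$$

On the faces $h_l=\pm s^3$, the first expression has the sign of $h_l$. The first coordinate of the second expression is positive at $\rho=0$ and negative at $\rho=4s^2$. On the boundary of the ball, $\frac12s^4\|f\|$ exceeds the error term.

The straight-line homotopy from this map to $(h,\ 2s^2-\rho,\ f(\zeta))$ therefore has no zero on the boundary of the product domain. The latter map has degree $\pm\deg f\ne0$. So the expressions have a common zero, which gives an equilibrium with $\|Z\|>1$. ∎
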